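\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\pd}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Identifying evidence-discounting strategies\\ from choices and confidence reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observers in changing environments must discount old evidence, and dynamic decision experiments aim to find out how they do so. Very different strategies give nearly the same accuracy, and confidence reports have been proposed as a way to separate them. We determine what choices and confidence reveal about an unknown odd discounting function in the standard one-dimensional diffusion model with unobserved sensory noise. Steady-state confidence statistics on an unknown monotone scale do not identify this function: every smooth, unbounded discounting function with negative slope, other than the normative one, has a distinct twin with the same evidence strength and exactly the same statistics. Choices paired with the stimulus history do identify a confining discounting function, but slowly. Suppose the evidence strength is known, the function has $s$ locally bounded derivatives, and each of $n$ trials ends with a choice and a noiseless rating on $K$ equally spaced confidence levels, with $K$ at most a small power of $n$. We prove that the minimax error over a bounded range of beliefs is of order $(K\log n)^{-s}$. The lower bound holds for every adaptive selection of bounded stimuli and trial durations, and the ordinary randomly switching task attains it. In the worst case, matching $n$ rated trials with choices alone therefore takes at least $n^{cK}$ trials, for a constant $c>0$.
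\end{abstract}

\section{Introduction}

When the world can change during deliberation, an observation loses value as it ages. Humans and rats behave accordingly, and weight recent evidence most heavily in tasks whose correct answer switches within a trial \citep{glaze15,piet18}. Models of this behavior describe a belief that integrates noisy input and is pulled back toward indifference by a \emph{discounting function}. For an ideal observer this function is a hyperbolic sine \citep{wonham65,veliz16}. Other shapes correspond to other hypotheses about the underlying computation, such as leaky integration or attractor dynamics. Measuring the shape is thus a direct way to ask what strategy a subject uses.

This measurement has proved difficult. \cite{barendregt19} used differential Chapman-Kolmogorov (CK) equations to show that linear, cubic, and bounded accumulators can all be tuned to almost ideal accuracy, even though their stationary belief distributions differ. They suggested that confidence reports could expose these differences. \cite{radillo19} asked which task parameters best separate such models. Both studies compare a few parametric families numerically. They leave open whether behavior determines the discounting function itself, how much confidence reports add to choices, and whether a better stimulus could make up for their absence.

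Here, we answer these three questions for one-dimensional accumulators whose sensory noise is hidden from the experimenter. We first solve the inverse problem for the stationary CK equations. If confidence is an unknown increasing function of belief, its steady-state statistics do not determine the strategy. Every smooth, unbounded discounting function with negative slope has a twin that reproduces them exactly, and only the normative function is its own twin (Theorem~\ref{thm:twin}). The missing information lies in the stimulus history. Choices made after at most two change points determine any continuously differentiable, confining discounting function (Corollary~\ref{cor:id}).

Our main result gives the cost of extracting this information (Theorem~\ref{thm:main}). Suppose the evidence strength is known, and the subject reports confidence without noise, using fixed criteria whose largest spacing is $\Delta$. On a bounded range of beliefs, the smallest worst-case error with which $n$ trials can determine a confining discounting function with $s$ derivatives is of order
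\[
(\Delta/\log n)^s,
\]
provided $\Delta$ is not below a small negative power of $n$. No adaptive design with bounded stimuli improves on this order, and the usual switching task achieves it. In terms of this rate, doubling the number of confidence levels is equivalent to squaring the number of trials.

Earlier identification results concern other kinds of data. \cite{fudenberg20} recover the boundary of a drift-diffusion model without leak from choices and response times, and \cite{jones14} show that such models mimic one another when their variability across trials is unrestricted. A state-dependent drift can be recovered from exit time distributions \citep{bal04}, at polynomial rates if the starting points are observed and spread across the state space \citep{newton26}, and it can be fit to spike trains \citep{genkin21}. In our problem every trial starts from the same belief and ends with one discrete response. Logarithmic rates are familiar in inverse problems, where lower bounds are usually proved by counting arguments \citep{mandache01,koch21}. To treat all stimulus histories at once, we instead build an explicit pair of strategies and adapt the exterior complex scaling of \cite{simon79}. Our upper bound uses the classical passage from a parabolic to a hyperbolic problem with a known, nondegenerate initial state \citep{klibanov13,imanuvilov24}. The point is that a change point supplies such a state, whatever the discounting function.

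\section{Models of evidence discounting and behavioral reports}

We use the general accumulator of \cite{barendregt19}, in which the belief $y(t)$ obeys
\begin{equation}
\d y=m\,x(t)\,\d t+\sqrt{2m}\,\d W_t+f(y)\,\d t,\qquad y(0)=0. \label{eq:sde}
\end{equation}
Here $m>0$ is the evidence strength, $W_t$ is a Wiener process, and the discounting function $f$ is odd. In the dynamic random dot motion task the stimulus $x(t)=\pm1$ is a telegraph process, and time is scaled so that it switches at rate $1$. The experimenter knows $x(t)$ but not $W_t$. We assume that $m$ and $f$ are the same on all trials and that the noise is independent across trials. Additive internal noise $\sqrt{2D}\,\d X_t$ needs no separate treatment. Multiplying $y$ by $m/(m+D)$ returns the model to the form of Eq.~\eqref{eq:sde}, with evidence strength $m^2/(m+D)$.

For the normative function $f_N(y)=-2\sinh y$, the belief equals the posterior log odds of the current state. Common alternatives are the mistuned function $-2\tilde h\sinh y$, the linear leak $-\lambda y$, and the cubic $-\lambda_1y-\lambda_2y^3$, with positive parameters. All of these have negative slope and are \emph{confining}, meaning that $f(y)\to-\infty$ as $y\to\infty$.

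At the interrogation time $T$ the subject gives a choice, ${\rm sign}\,y(T)$, and possibly a confidence rating. Fix a range of beliefs $[0,L]$ on which we want to know $f$. A \emph{scale} with $K$ levels is a list of criteria
\[
0=c_0<c_1<\dots<c_{K-1}<L,
\]
and the rating is the number of criteria below $|y(T)|$. The \emph{mesh} $\Delta$ of the scale is the largest gap between consecutive points of $\{c_0,\dots,c_{K-1},L\}$. Choices alone correspond to $K=1$ and $\Delta=L$, and equal spacing gives $\Delta=L/K$. The criteria are internal to the subject, so their positions are generally unknown to the experimenter.

\section{Mimicking steady-state confidence distributions}
\label{sec:twin}

The simplest use of confidence data is to pool long trials and tabulate reports against the final state $x(T)$. Since the criteria are unknown, even an arbitrarily fine scale reveals the stationary law of $(x,y)$ only up to an increasing relabeling of $y$. This is the information in a confidence-based receiver operating characteristic \citep{galvin03}. Does it determine $f$?

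In this section $x(t)$ is the telegraph process. An \emph{observer} is a pair $(m,f)$, with $f$ smooth and odd, for which $(x,y)$ does not explode and has a stationary law. Every smooth, odd, confining $f$ qualifies. We say that an observer $(\tilde m,\tilde f)$ \emph{mimics} $(m,f)$ if its stationary law is that of $(x,\varphi(y))$ for some odd increasing bijection $\varphi$ of $\R$. Criteria $c_j$ for the original observer and $\varphi(c_j)$ for the mimic then give the same steady-state joint distribution of state, choice, and rating.

\subsection{Reducing the CK equations to a calibration curve}

Let $p_\pm(y)$ be the stationary joint densities of $y$ and $x=\pm1$, each of mass $\frac12$, and define
\[
p=p_++p_-,\qquad \ell=\log\frac{p_+}{p_-},\qquad J(y)=\int_{-\infty}^y(p_--p_+)\,\d y'.
\]
The \emph{calibration curve} $\ell(y)$ gives the true log odds of the state when the belief is $y$. For the normative observer, $\ell(y)=y$.

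\begin{lemma}\label{lem:cal}
Every observer has $J>0$ and $\ell'<2$, and satisfies
\begin{align}
m\,p'/p&=f+m\tanh(\ell/2),\label{eq:p}\\
m(2-\ell')&=J\,(1/p_++1/p_-),\label{eq:J}\\
m\ell''&=2\sinh\ell+(2-\ell')\big[f+m(1-\ell')\tanh(\ell/2)\big].\label{eq:cal}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:twin}. Eq.~\eqref{eq:cal} can be solved for $f$, so $m$ and the calibration curve determine the strategy. The difficulty is that the experimenter does not see the $y$ axis. Eq.~\eqref{eq:J}, which does not contain $f$, constrains this axis, but the constraint is quadratic. A relabeling $\varphi$ is consistent with evidence strength $\tilde m$ when
\begin{equation}
m(2-\ell')(\varphi')^2-2\tilde m\,\varphi'+\tilde m\,\ell'=0. \label{eq:quad}
\end{equation}

\subsection{Constructing twin strategies}

When $\tilde m=m$, one root of Eq.~\eqref{eq:quad} is $\varphi'=1$. The other root also describes an observer.

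\begin{theorem}\label{thm:twin}
Let $m>0$ and let $f$ be smooth, odd, and confining.
\begin{enumerate}
\item[(a)] For every $\tilde m>m$, some observer with evidence strength $\tilde m$ mimics $(m,f)$.
\item[(b)] If $f'<0$ everywhere, then $0<\ell'<2$, and an observer $(m,\tilde f)$ with the same evidence strength mimics $(m,f)$ through
\[
\varphi(y)=\int_0^y\frac{\ell'}{2-\ell'}\,\d y'.
\]
This twin satisfies $\tilde f=f$ if and only if $f=f_N$. If $f$ is also real-analytic, then $(m,f)$ and its twin are the only mimics with evidence strength $m$.
\end{enumerate}
\end{theorem}

At corresponding beliefs, the calibration slopes of the twins sum to $2$. Where one observer's belief changes faster than the true log odds, the other's changes more slowly.

The mimics of an ideal observer are explicit. For $0<a<2$, let
\begin{equation}
f_a(y)=-\frac{2}{2-a}\sinh(ay)+m(a-1)\tanh(ay/2). \label{eq:family}
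\end{equation}
Then $(m,f_a)$ mimics the normative observer with evidence strength $a(2-a)m$. For example, with $m=20$ the two functions
\[
-\tfrac43\sinh(y/2)-10\tanh(y/4)\qquad\text{and}\qquad -4\sinh(3y/2)+10\tanh(3y/4)
\]
both reproduce the steady-state reports of an ideal observer with evidence strength $15$. The first is a strong leak. The second repels beliefs from zero and is bistable in the absence of input. Pooled confidence data can thus look exactly Bayesian under quite different dynamics.

\section{Recovering discounting functions from stimulus histories}

Pooling discards the times of the change points. We now let the experimenter use them, and even choose them. An \emph{adaptive design} selects, before each trial, any duration $T$ and any measurable stimulus with $|x(t)|\le M$. The selection may be random and may depend on all earlier responses. In the \emph{standard task}, by contrast, $x(t)$ is the telegraph process with a uniformly random initial sign, and $T$ is an independent exponential time with a fixed rate. Estimators may use all recorded stimuli and responses, and may be randomized.

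Fix an integer $s\ge1$. We call a class $\F$ of odd $C^s$ functions \emph{regular} if it is bounded in $C^s$ on each compact interval and $\sup_{f\in\F}f(y)\to-\infty$ as $y\to\infty$. We call it \emph{rich} if there are $B>0$ and a function $f_0$, real-analytic near $[0,L]$, such that $f_0+g\in\F$ for every odd $g$ supported in $[-L,L]$ with $\|g\|_{C^s}\le B$. The odd functions in a $C^s(\R)$ ball around the normative, linear, or cubic function form a class with both properties. We write $\|\cdot\|_L$ for the supremum norm on $[0,L]$.

\begin{theorem}\label{thm:main}
Fix $m>0$, $L>0$, $M\ge1$, the interrogation rate, and a regular class $\F$. There are constants $c_*,C,\gamma>0$ such that the following hold for all $n\ge2$ and every scale, where $\Delta$ is its mesh.
\begin{enumerate}
\item[(a)] If $\F$ is rich, then for every adaptive design with $n$ trials and every estimator $\hat f$, even one that knows the criteria,
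\[
\sup_{f\in\F}\EE\,\|\hat f-f\|_L\ge c_*\left(\frac{\Delta}{\log n}\right)^s.
\]
\item[(b)] If $\Delta\ge n^{-\gamma}$, then there is an estimator based on $n$ trials of the standard task for which
\[
\sup_{f\in\F}\EE\,\|\hat f-f\|_L\le C\left(\frac{\Delta}{\log n}\right)^s.
\]
It uses $m$, $\F$, $L$, $K$, and $\Delta$, but not the positions of the criteria.
\end{enumerate}
\end{theorem}

The constants do not depend on the scale, so the theorem can be used to compare scales. With choices alone the error is of order $(\log n)^{-s}$. With $K\le Ln^\gamma$ equally spaced levels it is of order $(K\log n)^{-s}$. A choice-only experiment with as small a worst-case error must have at least $n^{cK}$ trials, for some $c>0$ independent of $n$ and $K$, however its stimuli are chosen. No fixed finite scale gives polynomial convergence, while a scale refined as a small power of $n$ does.

\subsection{Hiding a change in strategy from every stimulus}

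Why can no stimulus do better? One might hope to drive the belief into a region of interest and then probe it with rapid switches. The following result rules this out, and implies part (a).

\begin{proposition}\label{prop:hide}
Let $\F$ be regular and rich. There are $c_*,C>0$ such that, for every scale and integer $N\ge1$, some $f_1,f_2\in\F$ have the following properties. They satisfy $\|f_1-f_2\|_L\ge c_*(\Delta/N)^s$, and their response distributions are within $C\e^{-c_*N}$ in total variation for every $T>0$ and every stimulus with $|x|\le M$.
\end{proposition}

We add to $f_0$ a ripple that lies between two criteria and oscillates faster toward both of them. Shifting its phase is almost the same as deforming the belief axis inside the gap, and a deformation of size $1/N$ shifts the phase by one radian. Response probabilities remain bounded under small \emph{complex} deformations, whatever the stimulus. They are therefore periodic in the phase and analytic in a strip of width proportional to $N$, which forces them to be nearly constant. The argument applies to the full nonlinear dependence on $f$ (Appendix~\ref{app:lower}).

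\subsection{Reading the discounting function from change points}

Three kinds of trial segment suffice for part (b). A long epoch with $x=\pm1$ brings the belief density to
\[
\pi_\pm(y)\propto\exp\Big(\pm y+\frac1m\int_0^yf\,\d y'\Big).
\]
The ratio $\pi_-/\pi_+=\e^{-2y}$ does not depend on $f$, so a change point starts the backward equation from a \emph{known} initial state. The relaxation that follows reveals the probability flux through each criterion. Finally, a brief reversal just before interrogation, like the motion pulses of \cite{huk05}, reveals the probability density at each criterion.

Density and flux together determine $f$ over the adjacent gap, and knowing them to precision $\epsilon$ resolves about $\log(1/\epsilon)$ features in that gap. Every criterion supplies its own measurement, which is why the mesh enters the rate. The standard task produces the required segments by chance often enough that only the constant is affected (Appendix~\ref{app:upper}). With exact choice probabilities the same argument gives uniqueness, and $m$ need not be known.

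\begin{corollary}\label{cor:id}
Let $f_1$ and $f_2$ be odd, $C^1$, and confining. Suppose $(m_1,f_1)$ and $(m_2,f_2)$ give the same choice probability for every duration and every stimulus with values $\pm1$ and at most two change points. Then $m_1=m_2$ and $f_1=f_2$.
\end{corollary}

\section{Conclusion}

Near-normative strategies are hard to tell apart by their accuracy \citep{barendregt19,radillo19}. We have shown that, once the discounting function is not restricted to a parametric family, a similar difficulty affects every statistic of choices under every bounded stimulus. Choices do determine the strategy, but resolving $N$ features of it takes a number of trials exponential in $N$. Confidence reports reduce this cost by dividing the exponent by the number of levels. This supports the proposal of \cite{barendregt19}, with one qualification: reports must be analyzed together with the stimulus history, since twin strategies have identical pooled distributions.

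These are worst-case rates, and we have not optimized the constants or the exponent $\gamma$. Two fixed parametric models may be far easier to separate, and stimulus design can still improve constants. We do not know the sharp rate for meshes below $n^{-\gamma}$. Our upper bound also assumes that criteria are stable and that reports are noiseless.

Other tasks offer information that we have not modeled. Free response tasks provide response times, and clicks tasks deliver known pulses that fall outside our bound on the stimulus \citep{brunton13,piet18}. It would be useful to know whether either can substitute for a finer confidence scale.

\appendix

\section{Steady-state belief distributions and their mimics}
\label{app:twin}

By ellipticity and irreducibility, the stationary law of an observer is unique and has smooth positive densities. By symmetry, $p_-(y)=p_+(-y)$, so $\ell$ is odd.

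\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Apply stationarity to the functions $g(y)1_{\{x=\pm1\}}$, where $g'$ is smooth and compactly supported. Integrating by parts and using $J(\pm\infty)=0$ gives the integrated CK equations
\begin{equation}
(f\pm m)p_\pm-mp_\pm'=\pm J. \label{eq:flux}
\end{equation}
Their sum is Eq.~\eqref{eq:p}. Dividing them by $p_\pm$ and subtracting gives Eq.~\eqref{eq:J}. Conversely, Eqs.~\eqref{eq:p} and \eqref{eq:J} imply Eq.~\eqref{eq:flux}.

The right side of Eq.~\eqref{eq:J} equals $4J\cosh^2(\ell/2)/p$, and $J'=-p\tanh(\ell/2)$. Differentiating therefore gives
\[
-m\ell''=-2\sinh\ell+m(2-\ell')\big[\ell'\tanh(\ell/2)-p'/p\big],
\]
which is Eq.~\eqref{eq:cal} by Eq.~\eqref{eq:p}.

If $J\le0$ somewhere, then $J$ attains a nonpositive minimum. At that point $\ell=0$, and $\ell'\ge2$ by Eq.~\eqref{eq:J}. Hence $J''=-p\ell'/2<0$, which is impossible at a minimum. Thus $J>0$ and $\ell'<2$.
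\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
\emph{Characterizing mimics.} A map $\varphi$ that defines a mimic matches two smooth distribution functions with positive derivatives, so it is smooth and $\varphi'>0$. The mimic has
\[
\tilde p_\pm\circ\varphi=p_\pm/\varphi',\qquad \tilde J\circ\varphi=J,\qquad \tilde\ell\circ\varphi=\ell .
\]
Its version of Eq.~\eqref{eq:J} reads $\tilde m(2-\ell'/\varphi')=m(2-\ell')\varphi'$, which is Eq.~\eqref{eq:quad}. Its discounting function is then fixed by Eq.~\eqref{eq:p}.

Conversely, let $\varphi$ be a smooth odd bijection of $\R$ with $\varphi'>0$ that solves Eq.~\eqref{eq:quad}. Define $\tilde p_\pm$ as above, and set $\tilde f=\tilde m\tilde p'/\tilde p-\tilde m\tanh(\tilde\ell/2)$. Then Eqs.~\eqref{eq:p} and \eqref{eq:J} hold for the new quantities, and hence so does Eq.~\eqref{eq:flux}. The diffusion with generator $\tilde m[\pd_y^2+(\tilde p'/\tilde p)\pd_y]$ has scale function $\int\d y/\tilde p$. This diverges at both ends because $\tilde p$ is integrable, so that diffusion does not explode. The drift $\tilde f+\tilde mx$ differs from its drift by a bounded amount, so by Girsanov's theorem the new process does not explode either. A probability solution of its stationary CK equations is then its stationary law, by Echeverr\'ia's theorem \citep[Theorem~4.9.17]{ethier86}. Thus $(\tilde m,\tilde f)$ is a mimic.

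\emph{Behavior at infinity.} We need two facts.
\begin{enumerate}
\item[(i)] $\ell>0$ along a sequence tending to $+\infty$. Indeed $J>0$ and $J(\infty)=0$, so $J'<0$ along such a sequence.
\item[(ii)] $\ell$ is unbounded on $[0,\infty)$. Since $f$ is confining, Eq.~\eqref{eq:p} gives $p'/p\to-\infty$, so $J(y)\le\int_y^\infty p=o(p(y))$. If $\ell$ were bounded, Eq.~\eqref{eq:J} would give $\ell'\to2$, a contradiction.
\end{enumerate}

\emph{Part (a).} Since $\ell'(2-\ell')\le1$ and $\tilde m>m$, the root
\[
\varphi'=\frac{\tilde m+\sqrt{\tilde m^2-m\tilde m\,\ell'(2-\ell')}}{m(2-\ell')}\ge\frac1{2-\ell'}
\]
is smooth, even, and positive. The Cauchy-Schwarz inequality gives $\varphi(y)\ge y^2/(2y-\ell(y))$ for $y>0$. By (i), $\varphi$ is unbounded, and so it is a bijection.

\emph{Part (b).} At any zero of $\ell'$, Eq.~\eqref{eq:cal} gives
\[
m\ell''=2G,\qquad\text{where }G=f+\sinh\ell+m\tanh(\ell/2).
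\]
Suppose $\ell'<0$ on some maximal interval $(y_1,y_2)$. If this interval is bounded, then $G(y_1)\le0\le G(y_2)$. This is impossible, because $f$ and $\ell$ both decrease strictly on it. If it is unbounded, we may assume by symmetry that $y_2=\infty$. Then (i) makes $\ell$ bounded on $[0,\infty)$, contrary to (ii). Hence $\ell'\ge0$. At a zero of $\ell'$ we would now have $\ell''=0$, and differentiating Eq.~\eqref{eq:cal} would give $m\ell'''=2f'<0$. This contradicts $\ell'\ge0$, so $\ell'>0$.

For $\tilde m=m$, the roots of Eq.~\eqref{eq:quad} are $1$ and $\ell'/(2-\ell')$. The second is positive and gives $\varphi\ge\ell/2$ on $[0,\infty)$. By (ii) it defines a bijection, and hence a twin. If $\tilde f=f$, then $\varphi$ preserves the stationary law and must be the identity. Then $\ell(y)=y$, and Eq.~\eqref{eq:cal} gives $f=f_N$. Conversely, $f=f_N$ gives $\ell(y)=y$ and $\varphi(y)=y$.

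If $f$ is analytic, so are $p_\pm$ and both roots. The roots then either coincide everywhere or meet only at isolated points, to finite order. A smooth $\varphi'$ cannot pass from one root to the other at such a point, which proves the last claim.
\end{proof}

To obtain Eq.~\eqref{eq:family}, start from the normative observer with evidence strength $a(2-a)m$. The constant $\varphi'=1/a$ solves Eq.~\eqref{eq:quad} with new evidence strength $m$. The mimic has calibration curve $ay$, and Eq.~\eqref{eq:cal} gives $f_a$.

\section{Forgetting the initial belief}

From now on we measure time in units of $1/m$ and replace $f$ by $f/m$, so that
\[
\d y=(x(t)+f(y))\,\d t+\sqrt2\,\d W_t.
\]
Let $h$ and $r$ be the switching and interrogation rates of the standard task in these units. Constants $C$ may change from line to line. They depend only on the quantities fixed in Theorem~\ref{thm:main}, and never on $n$, $N$, the scale, or the stimulus.

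\begin{lemma}\label{lem:mix}
Let $\F$ be regular. There is $\nu>0$ such that, for $f\in\F$, $|x|\le M$, and $y(0)=y_0$,
\[
\EE\cosh 2y(t)\le C\cosh2y_0,
\]
and the laws of $y(t)$ started from $y_0$ and from $0$ are within $C\e^{-\nu t}\cosh2y_0$ in total variation.
\end{lemma}

\begin{proof}
Applying the generator to $\cosh2y$ gives $4\cosh2y+2(x+f)\sinh2y\le C-\cosh2y$. Thus $\EE\cosh2y(t)\le\e^{-t}\cosh2y_0+C$.

For starting points in any fixed compact interval, the transition kernels over unit time dominate a common positive multiple of Lebesgue measure on $[0,1]$. This follows from the lower bound of \cite{aronson68} for the process killed outside a larger interval, on which the drift is uniformly bounded.

These Lyapunov and minorization bounds imply that each unit-time kernel is a strict contraction in a weighted total variation distance, with weight and contraction factor depending only on the constants in the two bounds \citep{hairer11}. Composing the kernels proves the lemma.
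\end{proof}

\section{Lower bound for adaptive designs}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
\emph{The ripple.} Let $(a,a+\Delta)\subset[0,L]$ be a gap containing no criterion, and put $u=(y-a)/\Delta$. On this gap define
\[
g_\theta(y)=\eta\,(\Delta/N)^s\,[u(1-u)]^{s+1}\cos\Big(N\log\frac{u}{1-u}+\theta\Big).
\]
Set $g_\theta=0$ elsewhere on $[0,\infty)$, and extend it to be odd. For $j\le s$, its $j$th derivative on the gap is bounded by $C\eta(\Delta/N)^{s-j}[u(1-u)]^{s+1-j}$. Hence $f_0+g_\theta\in\F$ for a small fixed $\eta>0$. Take $f_1=f_0+g_0$ and $f_2=f_0+g_\pi$. At $u=\frac12$ they differ by $2\eta\,4^{-s-1}(\Delta/N)^s$.

Fix $T$, a stimulus, and a set of responses. Let $S\subset\R$ be the corresponding set of beliefs, and let $P(\theta)$ be the probability that $y(T)\in S$ when $f=f_0+g_\theta$. We must bound $|P(0)-P(\pi)|$.

Let $\Phi_0(y)=\int_0^yf_0$, and let $\d\mu=\e^{\Phi_0}\d y$, which is a finite measure. Write $H=L^2(\mu)$ and $V=H^1(\mu)$. Then $P(\theta)=U(T,0)$, where $U(0,\cdot)=1_S$ and $U$ solves the backward Kolmogorov equation
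\begin{equation}
\int (\pd_tU)\,\bar v\,\d\mu+\int U'\bar v'\,\d\mu=\int\big(x(T-t)+g_\theta\big)U'\bar v\,\d\mu\qquad\text{for all }v\in V. \label{eq:weak}
\end{equation}
The weak and probabilistic solutions agree because both are limits of the Dirichlet solutions on expanding intervals.

\emph{Deforming the belief axis.} For real $\tau$, define on the gap
\[
u_\tau=\frac{u\e^\tau}{1-u+u\e^\tau},\qquad \psi_\tau(y)=a+\Delta u_\tau .
\]
Let $\psi_\tau$ be the identity elsewhere on $[0,\infty)$, and extend it to be odd. This bi-Lipschitz map fixes $0$ and preserves $S$. It also adds $\tau$ to $\log(u/(1-u))$. Therefore the odd function $G_\tau=g_{\theta-N\tau}\circ\psi_\tau$ is given on the gap by
\begin{equation}
G_\tau=\eta\,(\Delta/N)^s\,[u_\tau(1-u_\tau)]^{s+1}\cos\Big(N\log\frac u{1-u}+\theta\Big). \label{eq:G}
\end{equation}
The cosine no longer depends on $\tau$.

Take Eq.~\eqref{eq:weak} with phase $\theta-N\tau$, and set $U_\tau=U\circ\psi_\tau$. Changing variables gives
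\begin{equation}
\int\rho_\tau(\pd_tU_\tau)\bar v\,\d\mu+\int\alpha_\tau U_\tau'\bar v'\,\d\mu=\int\rho_\tau\beta_\tau(t)\,U_\tau'\bar v\,\d\mu, \label{eq:deformed}
\end{equation}
where
\[
\rho_\tau=\psi_\tau'\,\e^{\Phi_0\circ\psi_\tau-\Phi_0},\qquad \alpha_\tau=\frac{\rho_\tau}{(\psi_\tau')^2},\qquad \beta_\tau(t)=\frac{x(T-t)+G_\tau}{\psi_\tau'} .
\]
Moreover $U_\tau(0,\cdot)=1_S$ and $U_\tau(T,0)=P(\theta-N\tau)$.

\emph{Complex deformations.} On the gap, $\psi_\tau'=\e^\tau/(1-u+u\e^\tau)^2$, which does not involve $\Delta$ or $N$. Also $\Phi_0$ is even and analytic near $[0,L]$. Together with Eq.~\eqref{eq:G}, this shows that $\rho_\tau$, $\alpha_\tau$, and $\beta_\tau$ extend to holomorphic $L^\infty$-valued functions on a disc $|\tau|<r_0$, with
\[
|\rho_\tau-1|\le\tfrac1{10},\qquad|\alpha_\tau-1|\le\tfrac1{10},\qquad|\beta_\tau|\le C .
\]
The radius $r_0$ does not depend on $N$, $\theta$, the gap, or the stimulus.

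For $z\ne0$ with $|\arg z|\le2\pi/3$, and $v\in V$,
\[
\Big|z\int\rho_\tau|v|^2\d\mu+\int\alpha_\tau|v'|^2\d\mu\Big|\ge\Big(\frac12-\frac1{10}\Big)\big(|z|\,\|v\|_H^2+\|v'\|_H^2\big).
\]
By the Lax-Milgram theorem, for each $\phi\in H$ the problem
\[
z\int\rho_\tau w\bar v\,\d\mu+\int\alpha_\tau w'\bar v'\,\d\mu=\int\rho_\tau\phi\bar v\,\d\mu\qquad\text{for all }v\in V
\]
has a unique solution $w=R_\tau(z)\phi$. It is holomorphic in $\tau$ and obeys $|z|\,\|w\|_H+|z|^{1/2}\|w'\|_H\le C\|\phi\|_H$. The usual contour integral of $\e^{zt}R_\tau(z)$ thus defines an analytic semigroup $\mathcal S_\tau(t)$, holomorphic in $\tau$, with $\|\mathcal S_\tau(t)\|_{H\to V}\le C(1+t^{-1/2})$. Eq.~\eqref{eq:deformed} becomes
\[
U_\tau(t)=\mathcal S_\tau(t)1_S+\int_0^t\mathcal S_\tau(t-t')\big[\beta_\tau(t')\,U_\tau'(t')\big]\d t' .
\]
The singularity is integrable, so Picard iteration converges in $V$, uniformly in $\tau$, and gives $\|U_\tau(T)\|_V\le CT^{-1/2}\e^{C_1T}$ \citep[Section~7.1]{henry81}. The limit is holomorphic in $\tau$, and evaluation at $y=0$ is continuous on $V$.

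Since $\theta$ was arbitrary, $P$ extends holomorphically to the strip $|{\rm Im}\,\theta|<r_0N$, where it is bounded by $CT^{-1/2}\e^{C_1T}$. It is also $2\pi$-periodic. Shifting the contour bounds its $j$th Fourier coefficient by this quantity times $\e^{-|j|r_0N}$, so
\begin{equation}
|P(0)-P(\pi)|\le CT^{-1/2}\e^{C_1T-r_0N}. \label{eq:strip}
\end{equation}

\emph{All durations.} Put $T_*=r_0N/(4C_1)$. If $\e^{-r_0N}\le T\le T_*$, Eq.~\eqref{eq:strip} gives the bound $C\e^{-r_0N/4}$. If $T<\e^{-r_0N}$, Girsanov's theorem and Pinsker's inequality give $C\sqrt T\le C\e^{-r_0N/2}$. If $T>T_*$, restart both processes from $0$ at time $T-T_*$. By Lemma~\ref{lem:mix} this changes each response distribution by at most $C\e^{-\nu T_*}$, and the restarted trials have duration $T_*$. In every case the bound is exponentially small in $N$, uniformly over $S$ and the stimulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
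Choose $N\le C\log n$ so that the total variation bound in Proposition~\ref{prop:hide} is at most $1/(2n)$. Run the design under $f_1$ and $f_2$ with the same randomization. As long as all responses agree, it selects the same next trial, and the next responses can be coupled to agree with probability at least $1-1/(2n)$. The two complete records thus agree with probability at least $\frac12$. On that event the estimates agree, and their two errors sum to at least $\|f_1-f_2\|_L$. One of the two risks is therefore at least $\frac14\|f_1-f_2\|_L$.
\end{proof}

\section{Upper bound for the standard task}
\label{app:upper}

Throughout this appendix $\F$ is regular, $f\in\F$, and $c\in[0,L]$.

\subsection{Measuring density and flux at a criterion}

Let $\Phi(y)=\int_0^yf$. Under a constant stimulus $x=\pm1$ the process is reversible, with density $\pi_\pm=Z^{-1}\e^{\Phi\pm y}$. The normalization is the same for both signs because $\Phi$ is even. On compact intervals these densities are uniformly Lipschitz and bounded above and below.

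For $k\ge1$, let $\tau_k$ be an independent exponential time with rate $k^2$. Let $p_k$ be the density of $y(\tau_k)$ when $y(0)$ has density $\pi_-$ and $x=+1$. Reversibility gives
\[
p_k=\pi_+q_k,\qquad q_k(y)=\EE\big[\e^{-2y(\tau_k)}\,\big|\,y(0)=y\big]\le C\cosh2y,
\]
where the bound comes from Lemma~\ref{lem:mix}. The resolvent equation for $q_k$ is $(\pi_+q_k')'=k^2(p_k-\pi_-)$, and hence
\begin{equation}
\pi_+(y)\,q_k'(y)=k^2\int_{-\infty}^y(p_k-\pi_-)\,\d y'. \label{eq:qflux}
\end{equation}
A nonzero integration constant would make $|q_k|$ grow faster than any exponential at $-\infty$.

Set $b(\xi)=1+f(c+\xi)$ and $v_k(\xi)=\e^{2c}q_k(c+\xi)$. Then
\begin{equation}
v_k''+b\,v_k'=k^2\big(v_k-\e^{-2\xi}\big), \label{eq:v}
\end{equation}
and
\begin{equation}
v_k(0)=\frac{p_k(c)}{\pi_-(c)},\qquad v_k'(0)=\frac{k^2}{\pi_-(c)}\int_{-\infty}^c(p_k-\pi_-)\,\d y,\qquad \e^{2c}=\frac{\pi_+(c)}{\pi_-(c)}. \label{eq:data}
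\end{equation}
If $c$ is a criterion, the integral is a difference of response probabilities. The next lemma measures the three densities.

\begin{lemma}\label{lem:flip}
Let $y^\pm$ start from a density $\varpi\in\{\pi_+,\pi_-,p_k\}$ and evolve with $x=\pm1$. For $0<t\le1$,
\[
\PP(y^-(t)\le c)-\PP(y^+(t)\le c)=2t\,\varpi(c)+O(k^2t^2),
\]
where we take $k=1$ if $\varpi=\pi_\pm$.
\end{lemma}

\begin{proof}
We may assume $t$ is small. Give both paths the same starting point and noise, so that $y^-\le y^+$. The left side is then the probability of $\{y^-(t)\le c<y^+(t)\}$.

Except on an event of probability $O(t^2)$, the oscillation of $\sqrt2W$ on $[0,t]$ is below $\frac18$. Then neither path crosses a subinterval of $[c-2,c+2]$ of length $\frac14$. If the endpoints straddle $c$, or if either is within $\frac14$ of $c$, both paths must have stayed in $[c-1,c+1]$. Since $f$ is Lipschitz there, $y^+(t)-y^-(t)=2t+O(t^2)$. Up to the exceptional event, our event therefore lies between the two events $\{0<y^+(t)-c\le2t\mp Ct^2\}$. It likewise lies between the two events $\{0\le c-y^-(t)<2t\mp Ct^2\}$.

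If $\varpi=\pi_\pm$, then $y^\pm(t)$ has the Lipschitz density $\pi_\pm$, and the claim follows. If $\varpi=p_k$, the density of $y^+(t)$ is obtained by replacing $\tau_k$ with $\tau_k+t$ in the formula for $p_k$. The laws of these times are within $k^2t$ in total variation, so by Lemma~\ref{lem:mix} this density is $p_k+O(k^2t)$ near $c$. Finally, Eq.~\eqref{eq:qflux} gives $|p_k'|\le Ck^2$ near $c$.
\end{proof}

\subsection{Inverting a Laplace transform on a short interval}

The next lemma is a local form of the stability estimate for the Hausdorff moment problem \citep{talenti87}. Its proof uses the kernels of local polynomial regression \citep{tsybakov09}. Put $Q=5s+10$.

\begin{lemma}\label{lem:moment}
Let $0<\Delta\le L$, and let $a\in C^s[0,\infty)$ satisfy $|a^{(s)}(t)|\le C_0\e^{C_0t}$. Suppose
\[
\Big|\int_0^\infty\e^{-jt/\Delta}a(t)\,\d t\Big|\le\delta\qquad\text{for all integers }N<j\le QN .
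\]
If $N\ge N_0$, then $\sup_{[0,\Delta]}|a|\le C(\Delta/N)^s+C\,6^{QN}\delta/\Delta$. Here $C$ and $N_0$ depend only on $C_0$, $L$, and $s$.
\end{lemma}

\begin{proof}
Let $a_*=\sup_{[0,\Delta]}|a|$. By interpolation on $[0,1]$ and then Taylor's theorem, the derivatives of $t\mapsto a(\Delta t)$ up to order $s$ are bounded by $C(a_*+\Delta^s)\e^{Ct}$. Hence $\tilde a(u)=a(-\Delta\log u)$ satisfies
\begin{equation}
|\tilde a^{(s)}(u)|\le C(a_*+\Delta^s)\,u^{-q},\qquad 0<u\le1, \label{eq:atilde}
\end{equation}
for a fixed $q>0$.

Fix $u_0\in[1/\e,1]$. With $T_{2N+1}$ the Chebyshev polynomial, define the polynomials
\[
w_1(u)=\left[\frac{T_{2N+1}(u-u_0)}{(2N+1)(u-u_0)}\right]^{2s+2},\qquad w_2(u)=\sum_{i=N}^{6N}\binom{6N}{i}u^i(1-u)^{6N-i}.
\]
Write $\zeta=N(u-u_0)$. Since $T_{2N+1}(\sin\vartheta)=\pm\sin(2N+1)\vartheta$, we have $0\le w_1\le C(1+|\zeta|)^{-2s-2}$ on $[0,1]$, and $w_1\ge(2/\pi)^{2s+2}$ for $|\zeta|\le\frac13$. The binomial tail $w_2$ satisfies $0\le w_2\le\min\{1,(6\e u)^N\}$. For large $N$ we therefore have $w_2u^{-q}\le C$ on $(0,1]$. Also $w_2\ge\frac12$ on $[\frac14,1]$ for large $N$, by the law of large numbers.

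The matrix with entries $N\int_0^1\zeta^{i+j}w_1w_2\,\d u$, $0\le i,j<s$, is uniformly positive definite, because $w_1w_2$ is bounded below for $-\frac13\le\zeta\le0$. So there is a polynomial $\Gamma$ of degree below $s$, with bounded coefficients, such that $\Pi(u)=N\,\Gamma(\zeta)\,w_1(u)w_2(u)$ satisfies
\[
\int_0^1\Pi\,\d u=1,\qquad\int_0^1\zeta^j\,\Pi\,\d u=0\quad(1\le j<s).
\]
Moreover $|\Pi|u^{-q}\le CN(1+|\zeta|)^{-s-3}$. Taylor's theorem and Eq.~\eqref{eq:atilde} now give
\[
\Big|\tilde a(u_0)-\int_0^1\Pi\,\tilde a\,\d u\Big|\le CN^{-s}(a_*+\Delta^s).
\]

The polynomial $\Pi$ contains only powers $u^i$ with $N\le i<QN$, and $|\Pi|\le CN$ on $[0,1]$. Bernstein's growth inequality bounds it by $CN(3+2\sqrt2)^{QN}$ on the unit circle. By Cauchy's estimate, the absolute values of its coefficients sum to at most $C\,6^{QN}$. Since
\[
\int_0^1u^i\,\tilde a\,\d u=\Delta^{-1}\int_0^\infty\e^{-(i+1)t/\Delta}a(t)\,\d t,
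\]
taking the supremum over $u_0$ yields $a_*\le CN^{-s}(a_*+\Delta^s)+C\,6^{QN}\delta/\Delta$. For large $N$ the term containing $a_*$ can be absorbed on the left.
\end{proof}

\subsection{Reconstructing the discounting function across a gap}

\begin{lemma}\label{lem:stab}
Let $0<\Delta\le L$, let $N$ exceed a sufficiently large constant, and let $v_k$ and $\hat v_k$ correspond to two pairs $(f,c)$ and $(\hat f,\hat c)$ in $\F\times[0,L]$. Suppose
\[
|v_k(0)-\hat v_k(0)|+|v_k'(0)-\hat v_k'(0)|\le\sigma\qquad\text{for }k=j/\Delta,\quad N<j\le QN .
\]
Then
\[
\sup_{0\le\xi\le\Delta}|f(c+\xi)-\hat f(\hat c+\xi)|\le C(\Delta/N)^s+C\e^{2QN}\Delta^{-2}\sigma .
\]
\end{lemma}

\begin{proof}
\emph{An auxiliary transport equation.} Let $\Lambda=1+2L(2Q+1)$, and fix a smooth compactly supported $\chi$ equal to $1$ near $[-\Lambda,\Lambda]$. Put $b_0=\chi b$ and $\phi=\chi\e^{-2\xi}$. For $t\in\R$, let $A(t,\xi)$ solve
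\begin{equation}
(\pd_t-\pd_\xi)A=b_0(\xi)\,A_{\rm o},\qquad A(0,\xi)=\phi''+b_0\phi', \label{eq:A}
\end{equation}
where $A_{\rm e}$ and $A_{\rm o}$ denote the even and odd parts of $A$ in $t$. This is a linear hyperbolic system for $A(t,\xi)$ and $A(-t,\xi)$, with speeds $\pm1$ and with coefficients and data bounded in $C^s$. Integration along characteristics gives a $C^s$ solution whose derivatives up to order $s$ are bounded by $C\e^{C|t|}$.

The two parts satisfy $\pd_tA_{\rm o}=\pd_\xi A_{\rm e}$ and $\pd_tA_{\rm e}=\pd_\xi A_{\rm o}+b_0A_{\rm o}$. Taking Laplace transforms shows that, for large $k$, the function
\[
w_k=\phi+k^{-1}\int_0^\infty\e^{-kt}A_{\rm e}\,\d t
\]
has $w_k'=\phi'+\int_0^\infty\e^{-kt}A_{\rm o}\,\d t$ and solves $w_k''+b_0w_k'=k^2(w_k-\phi)$. In particular,
\begin{equation}
\int_0^\infty\e^{-kt}A(\pm t,0)\,\d t=k\,(w_k(0)-1)\pm(w_k'(0)+2). \label{eq:lap}
\end{equation}

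By Eq.~\eqref{eq:v}, the difference $z=v_k-w_k$ solves $z''+bz'=k^2z$ on $[-\Lambda,\Lambda]$, where it is bounded by $C$. For large $k$, $\cosh(k\xi/2)$ is a supersolution. The maximum principle gives $|z|\le C\e^{-k(\Lambda-1)/2}$ on $[-1,1]$, and the equation then gives $|z'(0)|\le Ck^2\e^{-k(\Lambda-1)/2}$. All $k$ in the statement exceed $N/L$, so these estimates apply to them.

\emph{Values at the criterion.} Let $\hat A$ correspond to $(\hat f,\hat c)$. By Eq.~\eqref{eq:lap}, Lemma~\ref{lem:moment} applies to both functions $a(t)=(A-\hat A)(\pm t,0)$, with
\[
\delta=C(N/\Delta)\,\sigma+C(N/\Delta)^2\,\e^{-(2Q+1)NL/\Delta}.
\]
Since $6<\e^2$ and $L/\Delta\ge1$, the second term contributes at most $C(N/\Delta)^3\e^{-NL/\Delta}\le C(\Delta/N)^s$. Thus
\begin{equation}
\sup_{|t|\le\Delta}|A-\hat A|(t,0)\le C(\Delta/N)^s+C\e^{2QN}\Delta^{-2}\sigma. \label{eq:trace}
\end{equation}

\emph{Propagating across the gap.} For $0\le\xi\le\Delta$, Eq.~\eqref{eq:A} gives
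\[
A(t,\xi)=A(t+\xi,0)-\int_0^\xi b(\xi')\,A_{\rm o}(t+\xi-\xi',\xi')\,\d\xi',\qquad b(\xi)=2-\tfrac12\e^{2\xi}A(0,\xi).
\]
Let $\mathcal E(\xi)=\sup_{|t|\le\Delta-\xi}|A-\hat A|(t,\xi)$. The second identity gives $|b-\hat b|(\xi)\le C\mathcal E(\xi)$. The first then gives $\mathcal E(\xi)\le\mathcal E(0)+C\int_0^\xi\mathcal E$. Gronwall's inequality and Eq.~\eqref{eq:trace} complete the proof.
\end{proof}

\subsection{Estimating from a finite number of trials}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\F$ is bounded on $[0,L]$, we may assume $n$ is large. For a constant $\alpha\in(0,1)$ chosen below, set
\[
\epsilon=n^{-\alpha},\qquad N=\Big\lfloor\frac{\log(1/\epsilon)}{4Q}\Big\rfloor,\qquad T_0=\frac2\nu\log\frac1\epsilon,\qquad\gamma=\frac{\alpha}{4s+16}.
\]
Then $\e^{2QN}\le\epsilon^{-1/2}$ and $\Delta^{s+4}\ge\epsilon^{1/4}$. We use the values $k=j/\Delta$ with $N<j\le QN$. For large $n$ they satisfy $\max\{1,h+r\}\le k^2\le1/\epsilon$.

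\emph{Probes.} A probe is a distribution over stimuli and durations, made from a beginning and an independent ending. The beginnings are:
\begin{itemize}
\item $x=+1$ for a time uniform on $[T_0,T_0+1]$;
\item $x=-1$ for such a time;
\item for each $k$, $x=-1$ for such a time, followed by $x=+1$ for time $\tau_k$.
\end{itemize}
The three endings are to stop at once, or to continue with $x=+1$ or with $x=-1$ for a time uniform on $[0,\epsilon]$. There are $O(N)$ probes. By Lemma~\ref{lem:mix}, the laws of the belief after the three kinds of beginning are within $C\epsilon^2$ of $\pi_+$, $\pi_-$, and $p_k$ in total variation.

\emph{Finding probes in the standard task.} A trial of the standard task with $i$ change points is specified by its initial sign and its $i+1$ epoch lengths. In these coordinates it has density $\frac12h^ir\e^{-(h+r)T}$. Probes have $i\le2$. Since $h+r\le k^2\le1/\epsilon$, the density of each probe relative to the standard task is at most
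\[
Ck^2\epsilon^{-1}\e^{(h+r)T_0}\le\epsilon^{-C_2},\qquad C_2=3+2(h+r)/\nu .
\]
Take $\alpha=1/(C_2+6)$. Divide the trials equally among the probes, and retain each trial with probability $\epsilon^{C_2}$ times the relative density of its probe. The retained trials are independent samples from that probe, and their expected number is at least $\epsilon^{-6}/(CN)$. With probability $1-O(1/n)$, every probe has at least $\epsilon^{-5}$ of them.

Each response shows which of the events $\{y(T)\le c_j\}$ occurred. By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability $1-O(1/n)$ the empirical frequencies of all these events, under all probes, are within $\epsilon^2$ of their probabilities. This bound does not depend on $K$.

\emph{The estimator.} Choose any $\hat f\in\F$ and any $K$-level scale $(\hat c_j)$ whose predicted probabilities are all within $\epsilon^2$ of the empirical frequencies. If there are none, return a fixed element of $\F$. On the event just described the true parameters qualify, so the fitted and true probabilities differ by at most $2\epsilon^2$.

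Fix $j$, and compare the quantities in Eq.~\eqref{eq:data} for $(f,c_j)$ and $(\hat f,\hat c_j)$. The probes that stop at once show that the integrals agree to within $C\epsilon^2$. Averaging Lemma~\ref{lem:flip} over $t\in[0,\epsilon]$ shows that the values of $\pi_\pm$ agree to within $C\epsilon$, and those of $p_k$ to within $Ck^2\epsilon$. Hence $|c_j-\hat c_j|\le C\epsilon$, and Lemma~\ref{lem:stab} applies with $\sigma=CN^2\Delta^{-2}\epsilon$.

The intervals $[c_j,c_j+\Delta]$ cover $[0,L]$, and $\hat f$ is uniformly Lipschitz on $[0,2L]$. Therefore
\[
\|\hat f-f\|_L\le C(\Delta/N)^s+CN^2\Delta^{-4}\epsilon^{1/2}+C\epsilon\le C(\Delta/N)^s,
\]
where the last step uses $\Delta^{-4}\epsilon^{1/2}\le\Delta^s\epsilon^{1/4}$. The exceptional event adds $O(1/n)=O(\epsilon)$ to the risk. Since $N$ is of order $\log n$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
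Work first in the units of Eq.~\eqref{eq:sde}, with $x=+1$ and $T\to0$. Outside an event of probability $o(\sqrt T)$ we have $|y(t)|\le T^{1/3}$ on $[0,T]$. Since $f(0)=0$, this gives $y(T)=mT+\sqrt{2m}\,W_T+O(T^{4/3})$. Hence
\[
\PP(y(T)>0)=\tfrac12+\sqrt{mT/(4\pi)}+o(\sqrt T),
\]
and so $m_1=m_2$.

Now rescale time, and take $\F=\{f_1,f_2\}$, $s=1$, and $c=0$. Let the length of the first epoch tend to infinity, and then let $t\to0$ in Lemma~\ref{lem:flip}. The stimuli involved have at most two change points, so the quantities in Eq.~\eqref{eq:data} agree for every $k$. Apply Lemma~\ref{lem:stab} with $\sigma=0$ and $\Delta=L$, and let $N\to\infty$. This gives $f_1=f_2$ on $[0,L]$. Since $L$ is arbitrary and both functions are odd, they agree everywhere.
\end{proof}

\end{document}
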